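# Read-Once Dissociation Bounds for Bounded-Increment Submodular Thresholds Are Tight up to a log log Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Dissociation bounds the probability of a Boolean expression by making the occurrences of its variables independent. This paper gives an accuracy guarantee for expressions of the form "$g(X)\ge k$", where $g$ is a monotone integer submodular function that no single variable increases by more than $\rho$. For every assignment of probabilities $p_x$, some relaxation of the expression has a read-once dissociation of depth three whose probability lies between the true probability at $p_x$ and the true probability at $1-(1-p_x)^G$. For fixed $\rho$, we obtain $G=O(\log\log k)$. This covers spanning in every matroid, including all-terminal network reliability and erasure decoding of linear codes. Union bounds, and the classical conjunctive rule applied directly, can require $G=\Omega(\log k)$ on this class. The result is existential, and the read-once expression may be exponentially large.

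**Highlights.** • We prove a guarantee for dissociation of submodular thresholds at all probability levels. • For bounded increments, it replaces the Kahn–Kalai logarithm by a double logarithm. • Two explicit obstructions locate the threshold up to the same factor.

## 1. Introduction

Gatterbauer and Suciu [1, 2] determine which probabilities can be given to independent copies of a variable so that the resulting expression bounds the original one. Their assignments are optimal among those that ignore the rest of the expression. This does not say how close the bound is to the truth, and the query plans built on it carry no general approximation guarantee [2, 3]. Fink and Olteanu [4] obtain upper bounds by *relaxation*, i.e. by passing to a tractable expression that the original one implies. It is natural to ask how accurate the two operations can be together.

The strongest general guarantee we know comes from the theory of thresholds. Park and Pham [5] proved the conjecture of Kahn and Kalai [6] that the best union bound over a relaxation locates the threshold of a positive expression within a factor $O(\log k)$, where $k$ bounds the size of its prime implicants. See [7, 8] for unequal and large probabilities. For matroids, the same factor appears in Karger's sampling theorem [9]. The logarithm is sometimes necessary, and these theorems do not say when. Finer information is available for graphs through strong components [10], and for binary codes through weight distributions [11].

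In this paper, we show that one more layer of independent disjunctions reduces the factor exponentially for all submodular thresholds with bounded increments. We also show that, up to this factor, there are only two reasons for such an expression to be unlikely. Either it needs too many variables from a set of small weight, or removing a set of small weight exposes many light requirements. We make no claim for arbitrary positive expressions, such as two-terminal reliability or the lineage of a general conjunctive query. We do not know whether the remaining factor $\log\log k$ is necessary.

After fixing notation (Sect. 2) and defining the bounds (Sect. 3), we state the results (Sect. 4). We then prove the three propositions behind them (Sect. 5) and compare with earlier methods (Sect. 6). Appendix A completes the proofs.

## 2. Notational and Mathematical Background

Let $E$ be a finite set of independent Boolean variables with probabilities $0<p_x<1$. We identify an assignment with its set of true variables. The *weight* of $x$ is $\lambda_x=-\ln(1-p_x)\ge p_x$, and $\lambda(A)=\sum_{x\in A}\lambda_x$.

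Let each $x$ arrive at the points of an independent Poisson process of rate $\lambda_x$, and let $X_t$ be the set of variables that have arrived by time $t$. Thus $x\in X_t$ with probability $1-(1-p_x)^t$. We write $\mathbf P_t[\phi]$ for the probability that $X_t$ satisfies $\phi$, so that $\mathbf P_1$ is the given distribution. For any function $u$ on subsets of $E$,

$$\frac{d}{dt}\mathbf E\,u(X_t)=\mathbf E\sum_y\lambda_y\big(u(X_t+y)-u(X_t)\big).\tag{1}$$

Fix an integer $\rho\ge1$. A *system* is a weighted set $E$ with a monotone submodular function $g:2^E\to\mathbb Z$ such that $g(\emptyset)=0$ and $g(\{x\})\le\rho$ for all $x$. Its *rank* is $g(E)$. The *deficiency* of a set is $\delta(X)=g(E)-g(X)$, and the *expression of the system* is true when $\delta(X)=0$. Any condition $g(X)\ge k$ with $1\le k\le g(E)$ has this form, because $\min(g,k)$ is again submodular.

Systems with $\rho=1$ are matroids. They express connectivity of a graph, full rank of a set of vectors, and conditions such as "at least $k$ distinct values are present". A positive CNF in which each variable occurs at most $\rho$ times is a system whose function $g$ counts satisfied clauses.

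The *closure* of $X$ is $\mathrm{cl}(X)=\{x:g(X+x)=g(X)\}$, and a *flat* is a set equal to its closure. Submodularity implies the following facts. Closure is monotone and preserves $g$. Intersections of flats are flats. If $F'\subsetneq F$ are flats, then $g(F')\le g(F)-1$.

We use four standard tools.

- *Harris's inequality* [12]. Under a product measure, two increasing functions have nonnegative covariance.
- *The van den Berg–Kesten (BK) inequality* [13]. The probability that increasing events $A_1,\dots,A_n$ have pairwise disjoint witnesses is at most $\prod_i\mathbf P[A_i]$.
- *Mecke's formula* [14]. For a Poisson process $\Pi$ with intensity $m$ and $u\ge0$, we have $\mathbf E\sum_{z\in\Pi}u(z,\Pi-z)=\int\mathbf E\,u(z,\Pi)\,dm(z)$.
- *Hall's theorem with defect.* If every set $J$ of left vertices of a bipartite graph has at least $|J|-r$ neighbors, then some matching misses at most $r$ left vertices.

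## 3. Dissociation and Block Covers

A bound for $\phi$ needs only one valid derivation for each satisfying set. This lets us keep the original probabilities even when copies of a variable appear in different conjuncts.

**Definition 3.1** (Block cover). *A* term *is a list $(B_1,\dots,B_n)$ of subsets of $E$, called* blocks. *A set $S$* matches *the term if it contains distinct variables $x_1\in B_1,\dots,x_n\in B_n$. A* block cover *of $\phi$ is a family $\mathcal C$ of terms such that every satisfying set of $\phi$ matches one of them. Its* dissociation *and its* cost *are*

$$\psi_{\mathcal C}=\bigvee_{\tau\in\mathcal C}\ \bigwedge_{B_i\in\tau}\ \bigvee_{x\in B_i}x_{\tau,i},\qquad \mathrm{cost}(\mathcal C)=\sum_{\tau\in\mathcal C}\ \prod_{B_i\in\tau}\big(1-e^{-\lambda(B_i)}\big),$$

*where the $x_{\tau,i}$ are independent copies with probability $p_x$. Let $\beta(\phi)$ be the least cost of a block cover.*

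The expression $\psi_{\mathcal C}$ is read-once. Identifying the copies of each variable turns it into a relaxation of $\phi$, so it is a dissociation of that relaxation in the sense of [1]. The empty term shows that $\beta(\phi)\le1$. Covers whose blocks are all singletons are the union bounds of [5, 6].

**Lemma 3.2** (Soundness). *Every block cover satisfies $\mathbf P_1[\phi]\le\mathbf P[\psi_{\mathcal C}]\le\mathrm{cost}(\mathcal C)$.*

*Proof.* Let $v_\tau$ be the summand of $\tau$ in the cost. By the BK inequality, $X_1$ matches $\tau$ with probability at most $v_\tau$. By Harris's inequality, it matches some term with probability at most $1-\prod_\tau(1-v_\tau)$. This equals $\mathbf P[\psi_{\mathcal C}]$ and is at most $\sum_\tau v_\tau$. □

**Example 3.3** (Triangle). *A triangle with edges $x,y,z$ is connected when $\phi=xy\vee xz\vee yz$ holds. The single term $(\{x,y\},\{x,z\})$ is a cover, with dissociation $(x_1\vee y)(x_2\vee z)$. If all probabilities are $1/2$, it bounds the true value $1/2$ by $9/16$. The relaxation $(x\vee y)(x\vee z)$ itself has the larger probability $5/8$.*

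We next define the two conditions whose failure produces a cheap cover.

**Definition 3.4** (Light sets). *A $\mu$-*light set *of a flat $F$ is a set $H=F\setminus F'$, where $F'\subsetneq F$ is a flat and $\lambda(H)\le\mu$. Let $L_\mu(F)$ be the union of all $\mu$-light sets of $F$.*

In a matroid, $L_\mu(F)$ is the union of the cocircuits of weight at most $\mu$ in the restriction to $F$.

**Definition 3.5** (Regularity). *Put $K=10^5\rho^2$. For $b\ge0$, a system is $b$-*regular *if all flats $F$ and all $\mu\ge1$ satisfy*

$$\delta(F)\le 8\rho\,\big(\lambda(E\setminus F)+b\big),\tag{A$_b$}$$

$$\lambda(L_\mu(F))\le Ke^{5\mu}\big(\lambda(E\setminus F)+b\big).\tag{B$_b$}$$

## 4. Rescaling Guarantees for Dissociated Expressions

We now state the main results. For $k\ge1$, define

$$T=16\rho\ln K+(64\rho+40)\lceil\log_2\ln(k+2)\rceil+8\rho\ln(34\rho),\qquad G=2T+20\rho .$$

Thus $G=O\big(\rho\,(1+\log\rho+\log\log(k+2))\big)$. It depends neither on the number of variables nor on their probabilities. We have not optimized the constants.

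**Theorem 4.1** (Upper dissociation). *Let $\phi$ be the expression of a system of rank $k\ge1$ with increments at most $\rho$. For every assignment of probabilities there is a block cover $\mathcal C$, which may depend on the assignment, such that*

$$\mathbf P_1[\phi]\ \le\ \mathbf P[\psi_{\mathcal C}]\ \le\ \mathrm{cost}(\mathcal C)\ \le\ \mathbf P_G[\phi].$$

By De Morgan's laws, the dual expression $\phi^d$ has a read-once *lower* bound whose value at probabilities $p_x$ is at least the probability of $\phi^d$ at probabilities $p_x^G$.

**Theorem 4.2** (Two obstructions). *Consider a system of rank at most $k$ with increments at most $\rho$, and let $b\ge1$.*

*(a) If $(\mathrm A_0)$ fails, then $\beta(\phi)\le e^{-1}$. If $(\mathrm B_b)$ fails, then $\beta(\phi)<e^{-b}$.*

*(b) If both conditions hold, then $\mathbf E\,\delta(X_T)\le b/2$.*

*In particular, $\mathbf P_1[\phi]\le1/e$ if $(\mathrm A_0)$ or $(\mathrm B_1)$ fails, and $\mathbf P_T[\phi]\ge1/2$ otherwise.*

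Multiplying all weights by a common factor rescales time. Theorem 4.2 therefore locates the time at which $\mathbf P_t[\phi]$ crosses $1/2$ within a factor $T$. Each obstruction has a short certificate, consisting of a flat and at most $|E|$ light sets.

| Upper bound | Worst-case rescaling for $\rho\le2$ |
|---|---|
| Conjunctive rule of [1], applied directly to a CNF | $\Omega(\log k)$ (Sect. 6) |
| Best cover with singleton blocks | $\Omega(\log k)$ (Sect. 6), and $O(\log k)$ at the threshold [5, 7] |
| Best block cover | $O(\log\log k)$ (Theorem 4.1) |

Figure 1: The rescaling needed for the true probability to reach the bound.

## 5. Obstructions and Decay of the Deficiency

We first turn each obstruction into a cover. We then show that, in a regular system, the unspanned fraction of the rank is squared every $O(\rho)$ units of time, up to an additive term.

For $R\subseteq E$ and an integer $h\ge\max(1,8\lambda(R))$, let $\mathcal C(R,h)$ contain one term for each $h$-subset of $R$, with the elements as singleton blocks. Every set with at least $h$ elements in $R$ matches one of these terms, and

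$$\mathrm{cost}(\mathcal C(R,h))\le\frac{\lambda(R)^h}{h!}\le\Big(\frac{e\lambda(R)}h\Big)^h\le e^{-h}.\tag{2}$$

**Proposition 5.1** (Counting obstruction). *If $(\mathrm A_0)$ fails, then $\beta(\phi)\le e^{-1}$.*

*Proof.* Let $\delta(F)>8\rho\lambda(R)$ with $R=E\setminus F$. Every satisfying set has at least $h=\lceil\delta(F)/\rho\rceil$ elements in $R$. Apply Eq. 2. □

**Proposition 5.2** (Light obstruction). *If $b\ge1$ and $(\mathrm B_b)$ fails, then $\beta(\phi)<e^{-b}$.*

*Proof.* Let $F$ and $\mu$ violate the condition. Put $R=E\setminus F$ and

$$B=\lambda(R)+b,\qquad r=\lceil\rho B\rceil,\qquad D=\lceil100e^{2\mu}\rceil,\qquad h=Dr .$$

By Bertrand's postulate, there is a prime $q$ with $2\rho Dh\le q\le4\rho Dh$. Since $D\le101e^{2\mu}$ and $r\le2\rho B$, we have $q\le Ke^{4\mu}B$.

Covering $L_\mu(F)$ takes more than $Ke^{5\mu}B/\mu\ge q$ light sets. We can therefore choose light sets $H_0,\dots,H_{q-1}$, each containing an element outside all earlier ones.

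For a set $J$ of indices, write $H_J=\bigcup_{i\in J}H_i$. Removing these sets from $F$ in order gives a strictly decreasing chain of flats, so $g(F\setminus H_J)\le g(E)-|J|$. If $S$ satisfies $\phi$, then

$$g(E)=g(S)\le g(F\setminus H_J)+\rho|S\cap H_J|+\rho|S\cap R|,$$

and hence

$$\rho|S\cap H_J|\ge|J|-\rho|S\cap R|.\tag{3}$$

Satisfying sets with $|S\cap R|\ge h$ are covered by $\mathcal C(R,h)$, at cost at most $e^{-h}\le e^{-100b}$. Consider any other satisfying set $S$. Apply Hall's theorem to Eq. 3, with $\rho$ copies of each element of $S$. It assigns all but at most $\rho h$ indices $i$ to an element of $S\cap H_i$, using each element at most $\rho$ times.

To obtain distinct representatives, take a random progression $I=\{\alpha i+\gamma:0\le i<h\}$ modulo $q$, with $\alpha\ne0$ and $\gamma$ uniform. It contains a given index with probability $h/q$, and a given pair with probability at most $(h/q)^2$. Call $i\in I$ *bad* if it is unassigned or shares its element with another index in $I$. The expected number of bad indices is at most

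$$\rho h\cdot\frac hq+\rho q\cdot\frac{h^2}{q^2}\le\frac hD=r .$$

So $S$ matches $(H_i)_{i\in I'}$ for some progression $I$ and some $I'\subseteq I$ of size $h-r$. All such terms together cost at most

$$q^2\binom hr(1-e^{-\mu})^{h-r}.$$

We bound the three factors. As $\mu\ge1$, we have $\ln(eD)\le3e^\mu$, so $\binom hr\le(eD)^r\le\exp(3re^\mu)$. As $q\le4D^2r^2$, we have $q^2\le\exp(20re^\mu)$. Finally, $(h-r)e^{-\mu}\ge99re^\mu$. The product is therefore at most $\exp(-76re^\mu)$. The total cost is at most $e^{-100b}+e^{-76b}<e^{-b}$. □

**Proposition 5.3** (Doubly exponential decay). *Let $\varepsilon_0=K^{-2}$, $\varepsilon_{j+1}=\varepsilon_j^2$, and $t_j=16\rho\ln K+(64\rho+40)j$. For every $b\ge0$, every $b$-regular system of rank $N$ satisfies*

$$\mathbf E\,\delta(X_{t_j})\le\varepsilon_jN+16\rho b .$$

The proof tracks the weight outside the closure of $X_t$. This weight falls quickly unless many arrivals add only a light set to the closure. We show that such arrivals are rare by applying the induction hypothesis to a system formed from the light sets.

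*Proof.* We use induction on $j$, simultaneously for all systems and all $b$. Define

$$d(t)=\mathbf E\,\delta(X_t),\qquad a(t)=\mathbf E\,\lambda(E\setminus\mathrm{cl}(X_t)).$$

Both functions are nonincreasing. An arrival outside the closure lowers the deficiency by at least one. Thus Eq. 1 and $(\mathrm A_b)$ give

$$d'(t)\le-a(t),\qquad d(t)\le8\rho\,(a(t)+b).\tag{4}$$

It follows that $d(t)\le Ne^{-t/(8\rho)}+8\rho b$, which proves the case $j=0$.

Assume the claim for $j$. Put $\sigma=64\rho$ and $\mu=\frac1{10}\ln(1/\varepsilon_j)$. Then $\mu\ge1$ and $Ke^{5\mu}\varepsilon_j=K\sqrt{\varepsilon_j}\le1$. Fix $t\ge t_j+\sigma$.

*Step 1: the system of light sets.* For a flat $F$, put

$$L=L_\mu(F),\qquad F_0=F\setminus L,\qquad b_F=\lambda(E\setminus F)+b .$$

The set $F_0$ is an intersection of flats, and hence a flat. Let $Q_F$ be the system on $L$ with function $Y\mapsto g(Y\cup F_0)-g(F_0)$.

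A set $Y\subseteq L$ is a flat of $Q_F$ exactly when $Y\cup F_0$ is a flat of the original system. Its deficiency in $Q_F$ is at most $\delta(Y\cup F_0)$, and its light sets are light sets of $Y\cup F_0$. Moreover,

$$\lambda(E\setminus(Y\cup F_0))+b=\lambda(L\setminus Y)+b_F .$$

Hence $Q_F$ is $b_F$-regular. By $(\mathrm A_b)$ and $(\mathrm B_b)$, its rank is at most

$$\delta(F_0)\le8\rho(\lambda(L)+b_F)\le16\rho Ke^{5\mu}b_F .$$

Let $Z_F=g(F)-g\big(F_0\cup(X_{t-\sigma}\cap L)\big)$ be its deficiency at time $t-\sigma\ge t_j$. The induction hypothesis gives

$$\mathbf E Z_F\le16\rho Ke^{5\mu}\varepsilon_jb_F+16\rho b_F\le32\rho b_F .\tag{5}$$

*Step 2: passing to the random flat.* The event $\mathrm{cl}(X_t)=F$ is the intersection of two events:

$$X_t\setminus F=\emptyset\qquad\text{and}\qquad g(X_t\cap F)=g(F).$$

The first is independent of the arrivals in $F$. Consider the independent indicators that $x\in F$ arrives in $[0,t-\sigma]$, or in $(t-\sigma,t]$. The second event is increasing in these indicators, while $Z_F$ is decreasing. Harris's inequality gives

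$$\mathbf E[Z_F\mid\mathrm{cl}(X_t)=F]\le\mathbf E Z_F .$$

Averaging Eq. 5 over the flat $\mathrm{cl}(X_t)$, we obtain

$$\mathbf E\,Z_{\mathrm{cl}(X_t)}\le32\rho\,(a(t)+b).\tag{6}$$

*Step 3: counting light arrivals.* Write $H(X,y)=\mathrm{cl}(X+y)\setminus\mathrm{cl}(X)$ and

$$a_\mu(t)=\mathbf E\sum_{y\notin\mathrm{cl}(X_t)}\lambda_y\,\mathbf 1\big[\lambda(H(X_t,y))\le\mu\big].$$

Consider an arrival of $y$ during $(t-\sigma,t]$, and let $X^-$ be the set of variables of all other arrivals up to time $t$. Call the arrival *critical* if $y\notin\mathrm{cl}(X^-)$ and $\lambda(H(X^-,y))\le\mu$. By Mecke's formula, the expected number of critical arrivals is $\sigma a_\mu(t)$. This is a Poisson form of the double counting in the sampling lemma of Gärtner and Welzl [15].

Let $F=\mathrm{cl}(X_t)$, and let $y_1,\dots,y_m$ be the critical arrivals. Let $F_i$ be the closure obtained by omitting the $i$-th of them. Then $F\setminus F_i$ is a light set of $F$. So $F_i$ contains $F_0$, and it also contains $X_{t-\sigma}$ and all $y_l$ with $l\ne i$. It does not contain $y_i$.

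Adding $y_1,\dots,y_m$ in turn to $F_0\cup X_{t-\sigma}$ therefore raises $g$ at every step, without leaving $F$. Hence $m\le Z_F$. By Eq. 6 and the choice of $\sigma$,

$$a_\mu(t)\le\tfrac12(a(t)+b).\tag{7}$$

*Step 4: squaring the error.* By Eq. 1 and Eq. 7, for all $t\ge t_j+\sigma$,

$$a'(t)=-\mathbf E\sum_y\lambda_y\,\lambda(H(X_t,y))\le-\mu\,(a(t)-a_\mu(t))\le-\frac\mu2\,(a(t)-b).$$

Eq. 4 also gives $\int_0^\sigma a\le N$, so $a(t_j+\sigma)\le N/\sigma$. Integrating over the remaining 40 units of time yields

$$a(t_{j+1})\le b+e^{-20\mu}N/\sigma=b+\varepsilon_j^2N/\sigma .$$

The second inequality of Eq. 4 now gives $d(t_{j+1})\le16\rho b+\varepsilon_{j+1}N$. □

## 6. Illustration

**Singleton blocks need a logarithm.** Let $\phi=\bigwedge_{i\le k}(x_i\vee y_i)$, with all probabilities $1/2$. Here $\rho=1$. Choose one variable from each clause uniformly at random. The resulting set matches a term of $n$ singletons with probability at most $2^{-n}$. So every singleton cover has cost at least 1, and its dissociation has probability at least $1-1/e$. The true probability $\mathbf P_t[\phi]=(1-4^{-t})^k$ reaches this value only when $t\ge\log_4k$.

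**The conjunctive rule needs a logarithm.** Take $k$ clauses, and let each pair of clauses share $n$ variables of weight $1/(n(k-1))$ and probability $p$. Every clause has weight 1, and $\rho=2$. The rule of [1, Theorem 4.2] gives the two copies of a variable probabilities whose product is at least $p$.

In each pair of clauses, one therefore receives at least $n/2$ copies of probability at least $\sqrt p$. As $n\to\infty$, all but at most one of the clauses become almost certain. The bound is then at least $1-1/e-o(1)$, however the probabilities are divided.

At time $t=\frac12\ln k$, the expected number of false clauses is $\sqrt k$. Two given clauses are both false with probability $e^{-2t+t/(k-1)}$. Chebyshev's inequality gives $\mathbf P_t[\phi]\to0$ as $k\to\infty$.

**Why proper flats matter.** Take $k+r$ disjoint clauses of weight $\mu\ge1$, and require that at least $k$ of them hold. No single clause is necessary: every light set of $E$ consists of at least $r+1$ clauses. Now let $F$ be the union of $k-1$ clauses. Each of these is a $\mu$-light set of $F$, while $\lambda(E\setminus F)=(r+1)\mu$. Thus $(\mathrm B_1)$ fails as soon as $k-1>Ke^{5\mu}(r+2)$. Up to constants, this detects the scale $\mu=\ln(k/(r+1))$ at which about $r+1$ clauses are false.

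## Appendix A. Proofs of Main Theorems

*Proof of Theorem 4.2.* Part (a) is Propositions 5.1 and 5.2. For part (b), the system is $b$-regular. Take $j=\lceil\log_2\ln(k+2)\rceil$, so that $\varepsilon_j\le e^{-2^j}\le1/k$. Proposition 5.3 gives $d(t_j)\le17\rho b$. By $(\mathrm A_0)$, we also have $d'\le-d/(8\rho)$. A further $8\rho\ln(34\rho)$ units of time therefore give $d(T)\le b/2$. The last sentence of the theorem follows from Lemma 3.2 and Markov's inequality. □

**Lemma A.1.** *Suppose a system of rank at most $k$ satisfies $(\mathrm A_0)$. Then*

$$\mathbf P_{T+8\rho}[\phi]\ge\min\big(e^{-1/2},\sqrt{\beta(\phi)}\big).$$

*In particular, this probability is at least $\beta(\phi)/2$, and it is at least $\beta(\phi)$ when $\beta(\phi)\le1/2$.*

*Proof.* Put $b=\max(1,\ln(1/\beta(\phi)))$. By Theorem 4.2 (a), condition $(\mathrm B_b)$ holds, so $\mathbf E\,\delta(X_T)\le b/2$.

By $(\mathrm A_0)$, a deficiency $c$ decreases at rate at least $c/(8\rho)$. It is thus dominated by a population of $c$ individuals that die independently at rate $1/(8\rho)$. It reaches zero within time $8\rho$ with probability at least $(1-1/e)^c\ge e^{-c}$. Jensen's inequality gives $\mathbf P_{T+8\rho}[\phi]\ge e^{-b/2}$. □

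*Proof of Theorem 4.1.* By Lemma 3.2, it suffices to show that $\beta:=\beta(\phi)\le\mathbf P_G[\phi]$.

*Case 1: $\beta\le1/2$.* If $(\mathrm A_0)$ holds, Lemma A.1 applies. Otherwise choose a flat $F$ that maximizes $\delta(F)-8\rho\lambda(E\setminus F)$. The maximum is positive. Put

$$R=E\setminus F,\qquad\mathcal Y=\{Y\subseteq R:\ g(Y\cup F)=k\}.$$

Every $Y\in\mathcal Y$ has $|Y|\ge\max(1,8\lambda(R))$. Let $\phi_Y$ be the expression of the system on $E\setminus Y$ with function $g(\,\cdot\cup Y)-g(Y)$.

This system satisfies $(\mathrm A_0)$. Indeed, let $F'\supseteq Y$ be a flat. Since $\delta(F\cup F')=0$, submodularity and the choice of $F$ give

$$\delta(F')\le\delta(F\cap F')-\delta(F)\le8\rho\,\lambda(F\setminus F')\le8\rho\,\lambda(E\setminus F').$$

Lemma A.1 therefore gives $\mathbf P_{T+8\rho}[\phi_Y]\ge\beta(\phi_Y)/2$.

Every satisfying set $S$ has $S\cap R\in\mathcal Y$. For each $Y$, add its elements as singleton blocks to every term of an optimal cover of $\phi_Y$. Together these terms cover $\phi$, so

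$$\beta\le\sum_{Y\in\mathcal Y}\beta(\phi_Y)\prod_{x\in Y}p_x .\tag{8}$$

On the other hand,

$$\mathbf P[X_8\cap R=Y]=e^{-8\lambda(R)}\prod_{x\in Y}(e^{8\lambda_x}-1)\ge(8/e)^{|Y|}\prod_{x\in Y}p_x\ge2\prod_{x\in Y}p_x .$$

These events are disjoint, and arrivals after time 8 are independent of them. Hence $\mathbf P_{8+T+8\rho}[\phi]$ is at least the right side of Eq. 8. Since $8+T+8\rho\le G$, this case is proved.

*Case 2: $\beta>1/2$.* The single block $E$ is a cover, so $\beta<1$. Write $\beta=1-e^{-\ell}$ with $\ell>\ln2$. For every flat $F\ne E$, the single block $E\setminus F$ is a cover. Therefore

$$\lambda(E\setminus F)\ge\ell .\tag{9}$$

By Theorem 4.2, conditions $(\mathrm A_0)$ and $(\mathrm B_1)$ hold, and $\mathbf E\,\delta(X_T)\le1/2$.

We turn this mean into a tail bound by the comparison argument for random-cluster measures [16]. Samorodnitsky [11] proves a sharper inequality of this kind for binary matroids. Let $\nu$ be the law of $X_{2T}$ reweighted by $2^{\delta(X)/\rho}$. Under $\nu$, given all other variables, the odds that $x$ is present are at least

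$$\tfrac12(e^{2T\lambda_x}-1)\ge e^{T\lambda_x}-1 .$$

Sampling the variables one at a time shows that $\nu$ stochastically dominates the law of $X_T$. So $\mathbf E_\nu\delta\le1/2$, and Jensen's inequality gives

$$\mathbf E\,2^{\delta(X_{2T})/\rho}=\big(\mathbf E_\nu2^{-\delta/\rho}\big)^{-1}\le\sqrt2 .$$

By Markov's inequality, $\delta(X_{2T})>10\rho\ell$ has probability at most $2^{1/2-10\ell}\le e^{-\ell}/2$.

By Eq. 9, the deficiency decreases at rate at least $\ell$ until it reaches zero. A deficiency of at most $10\rho\ell$ thus survives for another $20\rho$ units of time with probability at most

$$\mathbf P[\mathrm{Poisson}(20\rho\ell)\le10\rho\ell]\le e^{-20\rho\ell/8}\le e^{-\ell}/2 .$$

Adding the two failure probabilities gives $\mathbf P_G[\phi]\ge1-e^{-\ell}=\beta$. □

## Appendix B. Nomenclature

| | |
|---|---|
| $\lambda_x$ | weight $-\ln(1-p_x)$ of a variable |
| $X_t,\ \mathbf P_t$ | assignment and distribution with probabilities $1-(1-p_x)^t$ |
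| $g,\ k,\ \rho$ | submodular function, its rank, and the bound on its increments |
| $\delta(X)$ | deficiency $g(E)-g(X)$ |
| $L_\mu(F)$ | union of the $\mu$-light sets of a flat $F$ |
| $\psi_{\mathcal C},\ \beta(\phi)$ | dissociation of a block cover, and the least cost of a cover |
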